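\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,tabularx}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pt}{\mathrm{P}_t}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Locating the Source in the SIR Model:\\ Sharp Error Tails and an Optimal Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Susceptible-Infected-Recovered (SIR) epidemic starts at an unknown node of a tree, and one snapshot shows the nodes that are currently infected. Zhu and Ying proved that on the $(g+1)$-regular tree, if the infection probability $q$ satisfies $gq>1$, the Jordan infection center lies within some distance $d_\epsilon$ of the source with probability $1-\epsilon$. We determine $d_\epsilon$ up to an additive constant everywhere above the epidemic threshold. The probability of an error of at least $d$ hops, maximized over the snapshot time, is of order $\gamma^d$, $d^2\gamma^d$ or $d\kappa^d$, according as $\kappa<\gamma$, $\kappa=\gamma$ or $\kappa>\gamma$. Here $\gamma$ and $\kappa$ are explicit constants that describe extinction and the infection front, respectively. For the closeness center, the same probability is always of order $\gamma^d$. Both results also hold on bounded-degree Galton--Watson trees and with partially reported infections. On regular trees, no label-invariant estimator improves on the order $\gamma^d$, even if it knows all parameters. Hence the closeness center is always order-optimal, while the Jordan infection center is order-optimal exactly when $\kappa<\gamma$. We also find the smallest size of a confidence set for the source, up to a constant factor.
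\end{abstract}

\section{Introduction}
A rumor, a computer virus or a disease is usually noticed long after it begins to spread, and one then wants to trace it back to its origin. Recovery makes this hard. The nodes infected first have typically recovered by the time of the observation, and they look the same as nodes that were never reached.

Zhu and Ying \cite{ZY} studied this problem in the slotted SIR model with infection probability $q$ and recovery probability $p$. They showed that on an infinite tree the most likely sample path starts at a \emph{Jordan infection center}, a node whose largest distance to an infected node is smallest. Their performance guarantee \cite[Theorem 5]{ZY} concerns the $(g+1)$-regular tree with $g>2$ and $gq>1$. It says that, given a nonempty snapshot, this estimator is within distance $d_\epsilon$ of the source with probability at least $1-\epsilon$, for some $d_\epsilon$ that does not depend on the snapshot time.

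This paper answers three questions left open by that theorem. How large is $d_\epsilon$? What is it when $gq\le 1$? Can another estimator achieve a smaller value?

\subsection{Main Results}
Let $\lambda=gq+(1-p)(1-q)$. The epidemic can survive if and only if $\lambda>1$. In that case we define constants $\gamma\in(0,1)$ and $\kappa\in[0,1)$ in Section~\ref{sec:exponents}. Our results are as follows.

\begin{itemize}
\item We find the error tail of the Jordan infection center up to a constant factor (Theorem~\ref{thm:main}). The probability of an error of at least $d$ hops, maximized over the snapshot time, is of order
\begin{equation}\label{eq:Psi}
\Psi(d)=\begin{cases}
\gamma^d, & \kappa<\gamma,\\
d^2\gamma^d, & \kappa=\gamma,\\
d\,\kappa^d, & \kappa>\gamma.
\end{cases}
\end{equation}
This determines $d_\epsilon$ up to an additive constant. All three cases occur.

\item The \emph{closeness center}, which minimizes the sum of the distances to the infected nodes, has an error tail of order $\gamma^d$ whenever $\lambda>1$ (Theorem~\ref{thm:main}). This result and the previous one hold on every bounded-degree Galton--Watson tree, and when each infected node is reported only with a fixed positive probability.

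\item On regular trees, every label-invariant estimator has an error tail of order at least $\gamma^d$ (Theorem~\ref{thm:lower}). So the closeness center is optimal up to an additive constant in $d_\epsilon$. The Jordan infection center has this property if and only if $\kappa<\gamma$, and its $d_\epsilon$ can exceed the optimum by an arbitrarily large factor.

\item On regular trees, the smallest label-invariant confidence set of level $1-\epsilon$ has size of order $\epsilon^{-\ln g/\ln(1/\gamma)}$ (Corollary~\ref{cor:radius}). If $\lambda\le1$, no such set has bounded size, so the condition $\lambda>1$ cannot be weakened.
\end{itemize}

\subsection{Related Work}
The guarantee of \cite{ZY} was extended in \cite{ZYsparse} to sparse observations and heterogeneous probabilities, under an analogue of the condition $gq>1$. The sample path characterization was extended to other spreading models in \cite{LTL}. The following works are closest to ours.

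\begin{itemize}
\item Berenbrink et al.\ \cite{BHKKR} treat the independent cascade model, which is the case $p=1$. There the threshold is $gq=1$, and all infected nodes are equally far from the source. Above the threshold they bound the error tail by $\exp(-\Omega(d))$, by considering a path whose side branches all die out. Such paths are also the origin of our term $\gamma^d$. When $p<1$, surviving side branches can lag behind, and they need a separate analysis.

\item Pattathil, Karamchandani and Shah \cite{PKS} prove that the Jordan center eventually stops moving in two slotted models with $gq>1$. For the continuous-time Susceptible-Infected (SI) model they use branching random walks to bound its error by $O(\log n)$ when the infected tree has depth $n$. We use the same connection when $gq<1$.

\item For the SI model, Shah and Zaman \cite{SZ} showed that the closeness center is the maximum likelihood estimator on regular trees, and its error distribution was studied in \cite{MU}. Confidence sets for the root were studied in \cite{BDL,KL}, and their optimal size on regular trees is $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ \cite{AFKLT}. Our result shows that recovery makes this size polynomial in $1/\epsilon$. As in \cite{BDL,AFKLT}, the lower bound places the source at the end of a long path.
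\end{itemize}

Apart from textbook facts, the only result we use without proof is a tail estimate for branching random walks, in the form given by Mallein \cite{Mallein}. The treatment of $gq=1$ follows an idea of Dekking and Host \cite{DH}. Lemma~\ref{lem:isolated} is in the spirit of the small value estimates of M\"orters and Ortgiese \cite{MO}.

\section{Problem Formulation}

\subsection{The SIR Model on a Tree}
We root the network at the source $v^*$. The source has $\xi_*$ children, and every other node has an independent number of children distributed as $\xi$. We assume that $\xi,\xi_*\le\Delta$ for some integer $\Delta$, that $g=\E\xi>1$, and that $\Pr(\xi_*\ge1)>0$. The $(g+1)$-regular tree is the case $\xi=g$, $\xi_*=g+1$. Probabilities are taken over both the tree and the epidemic. We write $|v|$ for the level of $v$ and $T_v$ for the subtree formed by $v$ and its descendants.

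At time $0$ only $v^*$ is infected. In each slot, an infected node infects each susceptible neighbor with probability $q\in(0,1)$ and then recovers for good with probability $p\in(0,1]$. A node that is infected at the snapshot time $t$ is \emph{reported} with probability $\sigma\in(0,1]$. All these choices are independent. The model of \cite{ZY} has $\sigma=1$. Put
\[
r=(1-p)(1-q),\qquad \lambda=gq+r .
\]

We construct the process inside the full $\Delta$-ary tree. Each node $v$ carries the following independent variables: its number $\xi_v$ of children in the network, an infectious period $L_v$, a mark saying whether it would be reported, and a clock $G_w$ for each of its $\Delta$ children $w$. The variables $L_v$ and $G_w$ are geometric on $\{1,2,\dots\}$ with parameters $p$ and $q$. The \emph{delay} of $w$ is $\tau_w=G_w$ if $w$ is among the first $\xi_v$ children and $G_w\le L_v$. Otherwise $\tau_w=\infty$. The infection time $t_v$ is the sum of the delays on the path to $v$, and $v$ is infected at time $t$ if $t_v\le t<t_v+L_v$.

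For $v\ne v^*$, the \emph{branch at $v$} is the epidemic built from the variables carried by $T_v$, started from $v$ at time $0$. It is independent of the variables carried outside $T_v$, and hence of $t_v$. All branches have the same law. Within a branch, levels and times are measured from its root.

For a branch at time $s$, let $N_s$ be the number of reported nodes and $M_s$ their largest level. We use $\max\emptyset=-\infty$, and set $N_s=0$ and $M_s=-\infty$ for $s<0$. A superscript $v$ refers to the branch at $v$. Thus $T_v$ contains $N^v_{t-t_v}$ reported nodes at time $t$.

The root of a branch has on average $gqr^{k-1}$ children with delay $k$. Therefore, in a branch,
\begin{equation}\label{eq:laplace}
\E\sum_{|v|=n}z^{-t_v}=\Big(\frac{gq}{z-r}\Big)^n,\qquad z>r .
\end{equation}
Here and below, sums of functions of $t_v$ omit the nodes with $t_v=\infty$.

\subsection{Source Estimators}
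We observe the unrooted network and the set $\I_t$ of reported nodes. A Jordan infection center $v^J$ and a closeness center $v^C$ are defined by
\begin{align*}
v^J&\in\arg\min_v\ \max_{u\in\I_t}\dist(v,u),\\
v^C&\in\arg\min_v\ \sum_{u\in\I_t}\dist(v,u),
\end{align*}
with ties broken arbitrarily. Neither uses $p$, $q$, $\sigma$ or $t$. As in \cite{ZY}, we condition on a nonempty snapshot, and write $\Pt(\cdot)=\Pr(\,\cdot\mid\I_t\ne\emptyset)$.

Positive constants $c$ and $C$ may change from line to line. They depend only on $p,q,\sigma$ and the laws of $\xi,\xi_*$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{The Two Exponents}\label{sec:exponents}
The nodes of a branch that are ever infected form a Galton--Watson process with generating function
\[
f(s)=\E\Big[\big(s+(1-s)(1-q)^{L}\big)^{\xi}\Big],
\]
where $L$ is an infectious period independent of $\xi$. This is a polynomial with $f(0)>0$. Its mean $f'(1)=gq/(1-r)$ exceeds $1$ if and only if $\lambda>1$. In that case the extinction probability $\rho$ is the unique fixed point of $f$ in $(0,1)$, and we set
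\[
\gamma=f'(\rho)\in(0,1).
\]

Suppose $gq<1<\lambda$, and let $\Lambda(x)=\ln(r+gqe^x)$. On $[0,\infty)$, the function $x\Lambda'(x)-\Lambda(x)$ increases strictly from $-\ln\lambda<0$ to $-\ln(gq)>0$. Let $\theta$ be its unique zero, and let $\nu=\Lambda'(\theta)\in(0,1)$. We set
\[
\kappa=\begin{cases}e^{-2\theta},& gq<1,\\ 0,& gq\ge1.\end{cases}
\]

\section{Structure of the Snapshot on Tree Networks}
We first show that the position of each center is decided by comparing the two sides of an edge. The closeness center compares their sizes, and the Jordan infection center compares their heights. We then estimate the size $N_t$ and the height $M_t$ of a branch. Finally, we show that a branch is unlikely to be far behind in either respect unless it dies out.

\subsection{The Position of the Centers}
For a node $v\neq v^*$ of the network with parent $v'$, define
\[
A(v)=\max_{u\in\I_t\cap T_v}\dist(v,u),\quad
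B(v)=\max_{u\in\I_t\setminus T_v}\dist(v',u).
\]

\begin{lemma}\label{lem:centers}
Let $\I_t\ne\emptyset$.

(a) If $A(v)>B(v)$, every Jordan infection center is in $T_v$. If $A(v)<B(v)$, none is.

(b) If $T_v$ contains more than half of $\I_t$, every closeness center is in $T_v$. If it contains less than half, none is.
\end{lemma}
\begin{proof}
If $A(v)>B(v)$, all of $\I_t$ is within distance $A(v)$ of $v$, while any node outside $T_v$ is at distance at least $A(v)+1$ from some node of $\I_t$. Exchanging $v$ and $v'$ gives the other half of (a).

For (b), take a node on the side of the edge $(v',v)$ that holds less than half of $\I_t$. One step toward the other side strictly reduces its sum of distances to $\I_t$.
\end{proof}

\subsection{The Size of a Branch}
\begin{lemma}\label{lem:size}
We have $\E N_t\asymp\lambda^t$. If $\lambda>1$, then $\sup_t\E[(N_t/\lambda^t)^k]<\infty$ for every integer $k\ge1$. If $\lambda\le1$, then $\E N_t^2\le C(t+1)\lambda^t$.
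\end{lemma}
\begin{proof}
{\bf Step 1:} For $z>\lambda$, summing (\ref{eq:laplace}) over $n\ge1$ gives $gq/(z-\lambda)$. So on average $gq\lambda^{s-1}$ nodes have infection time $s\ge1$, and
\[
\E N_t=\sigma(1-p)^t+\sigma\sum_{s=1}^t gq\lambda^{s-1}(1-p)^{t-s}.
\]
This is of order $\lambda^t$ because $\lambda-(1-p)=q(g-1+p)>0$.

{\bf Step 2:} Write $N_t=\chi+\sum_{|w|=1}N^w_{t-\tau_w}$, where $\chi$ indicates that the root is reported. Given $\chi$ and the delays, the summands are independent.

Let $\lambda>1$ and $k\ge2$, and assume the claim for smaller $k$. Put $x_t=\E[(N_t/\lambda^t)^k]$ and expand the $k$th power. Every term other than the $k$th powers of the variables $N^w_{t-\tau_w}$ involves only lower moments, and so contributes a bounded amount. By (\ref{eq:laplace}) with $z=\lambda^k$,
\[
x_t\le\frac{gq}{\lambda^k-r}\max_{s<t}x_s+C_k .
\]
The coefficient is less than $1$, so $x_t$ is bounded.

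{\bf Step 3:} Let $\lambda\le1$ and put $x_t=\lambda^{-t}\E N_t^2$. Now $\sup_s\E N_s<\infty$. So the terms of $N_t^2$ other than the squares of the $N^w_{t-\tau_w}$ have total expectation at most $C\,\E N_t\le C\lambda^t$. By (\ref{eq:laplace}) with $z=\lambda$, we get $x_t\le\max_{s<t}x_s+C$, which proves the last claim.
\end{proof}

\subsection{The Height of a Branch}
When $gq<1<\lambda$, give each ever-infected node of a branch the position
\[
V(v)=\theta(|v|-\nu t_v).
\]
These positions form a branching random walk. Evaluate (\ref{eq:laplace}) and its derivative at $z=e^{\theta\nu}=r+gqe^\theta$, where $(z-r)/z=\nu$. For every $n$ this gives
\begin{equation}\label{eq:boundary}
\E\sum_{|v|=n}e^{V(v)}=1,\qquad \E\sum_{|v|=n}V(v)e^{V(v)}=0 .
\end{equation}

We use the following result \cite[Theorem 4.1 and Lemma 4.2]{Mallein}. Consider a branching random walk with mean offspring number greater than $1$ that satisfies (\ref{eq:boundary}) for $n=1$. Assume that, with sums over the first generation, both $\sum V^2e^V$ and $(\sum e^V)\ln_+^2\big(\sum(1+V_+)e^V\big)$ have finite mean. Then for all $n\ge1$, the probability
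\[
R_n(y)=\Pr\Big(\max_{|v|=n}V(v)\ge y-\tfrac32\ln n\Big)
\]
satisfies
\begin{equation}\label{eq:brw}
\begin{aligned}
R_n(y)&\le C(1+y)e^{-y} &&\text{for } y\ge0,\\
R_n(y)&\ge c(1+y)e^{-y} &&\text{for } 0\le y\le\sqrt n .
\end{aligned}
\end{equation}
Extinction and lattice displacements are allowed. The moment conditions hold here because the first generation has at most $\Delta$ nodes, each with $V\le\theta$.

\begin{lemma}\label{lem:front}
Let $\lambda>1$. There are real numbers $m_t$ with $m_0=0$, $0\le m_{t+1}-m_t\le1$ and $\inf_t\Pr(M_t\ge m_t)>0$, such that
\[
\pi(x)=\sup_{t\ge0}\Pr(M_t\ge m_t+x)
\]
has the following properties.

(a) If $gq\ge1$, then $\pi(x)$ decays faster than any exponential.

(b) If $gq<1$, put $\phi(x)=(1+x)e^{-\theta x}$. For all $x\ge0$,
\[
\pi(x)\le C\phi(x),\quad \liminf_{t\to\infty}\Pr(M_t\ge m_t+x)\ge c\phi(x).
\]
Moreover, $m_t-m_{t-k}\to\nu k$ as $t\to\infty$ for each fixed $k$.
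\end{lemma}
\begin{proof}
Let $\zeta_n=\min_{|v|=n}t_v$ and $U(t,n)=\Pr(\zeta_n\le t)$. Then $\Pr(M_t\ge n)\le U(t,n)$. Since delays are at least $1$,
\begin{equation}\label{eq:mono}
U(t+1,n+1)\le U(t,n).
\end{equation}
The first child of a node has delay $1$ with probability $\eta=q\Pr(\xi\ge1)$. Follow first children from the first node of level $n$ that attains $\zeta_n$. For every integer $i\ge0$ this gives
\begin{align}
U(t,n+i)&\ge\eta^i\,U(t-i,n),\label{eq:chain1}\\
\Pr(M_t\ge n)&\ge\sigma\eta^i\big(U(t,n)-U(t-i,n)\big).\label{eq:chain2}
\end{align}
For (\ref{eq:chain2}), we follow $t-\zeta_n<i$ edges of delay $1$ to reach a node whose infection time is exactly $t$.

{\bf Step 1} ($gq>1$){\bf :} Take $m_t=t$. The nodes reached through delays equal to $1$ form a Galton--Watson process with mean $gq$, so $\Pr(M_t=t)\ge c$. Also $\pi(x)=0$ for $x>0$.

{\bf Step 2} ($gq=1$){\bf :} Here $r=\lambda-1>0$. The event $\{\zeta_{n+1}\le t+1\}$ is the union of the events $\{\tau_w+\zeta_n^w\le t+1\}$ over the children $w$ of the root. By (\ref{eq:mono}) and the Bonferroni inequality,
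\[
U(t,n)\ge U(t,n)+rU(t-1,n)-\Delta^2U(t,n)^2 .
\]
With $Q=\Delta^2/r$, it follows that
\[
U(t,n+1)\le U(t-1,n)\le Q\,U(t,n)^2 .
\]
Let $m_t$ be the largest $n$ with $U(t,n)\ge1/(2Q)$. Then $m_0=0$, and $m_t\le m_{t+1}\le m_t+1$ by (\ref{eq:mono}). Iterating the last display gives
\[
Q\,U(t,m_t+i)\le2^{-2^{i-1}},\qquad i\ge1,
\]
which proves (a). Together with (\ref{eq:chain1}), it also gives $U(t-i,m_t)\le1/(4Q)$ for some fixed $i$ and all $t$. Then (\ref{eq:chain2}) yields $\Pr(M_t\ge m_t)\ge\sigma\eta^i/(4Q)$.

{\bf Step 3} ($gq<1$){\bf :} Put $t_0=3/(2\theta\nu)$ and
\[
m_t=\nu t-\frac{3}{2\theta}\ln(1+t/t_0).
\]
The increments of $m_t$ lie in $[0,\nu]$ and tend to $\nu$. For $n\geq 1$ we have $U(t,n)=R_n(y)$, where
\[
y=\theta(n-m_t)+\frac32\ln\frac{n}{1+t/t_0}.
\]
The last term is bounded on the range $\max(1,m_t)\le n\le t$. So (\ref{eq:brw}) gives
\begin{equation}\label{eq:Uupper}
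U(t,n)\le C\phi(n-m_t)\quad\text{for all }n\ge m_t .
\end{equation}
Indeed, the cases not covered by (\ref{eq:brw}) are trivial: $U(t,n)=0$ if $n>t$, and $n-m_t$ is bounded if $n=0$ or $y<0$. Taking $n=\lceil m_t+x\rceil$ shows that $\pi(x)\le C\phi(x)$.

Keep this $n$, fix $x$, and let $t\to\infty$. By (\ref{eq:brw}), applied at $\max(y,0)$, and by (\ref{eq:Uupper}),
\begin{align*}
\liminf_t U(t,n)&\ge c\phi(x),\\
\limsup_t U(t-i,n)&\le C\phi(x+\nu i)\le C\phi(\nu i)\phi(x).
\end{align*}
Choose $i$, independent of $x$, with $C\phi(\nu i)\le c/2$. Then (\ref{eq:chain2}) gives the lower bound in (b). Its case $x=0$, together with $\Pr(M_t\ge m_t)\ge\sigma\eta^t$ for each $t$, shows that $\inf_t\Pr(M_t\ge m_t)>0$.
\end{proof}

\subsection{Lagging Branches}
From now on, $(h_t,a_t)$ denotes either of the pairs
\begin{equation}\label{eq:pairs}
(M_t,\ m_t)\qquad\text{or}\qquad(\log_\lambda N_t,\ t).
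\end{equation}
In both cases $0\le a_{t+1}-a_t\le1$, and $h_t\ge h^v_{t-t_v}$ for every node $v$ of the branch.

\begin{lemma}\label{lem:lag}
Let $\lambda>1$. There is $\beta\in(0,1)$ such that
\[
\Pr(h_t<a_t-x)\le\rho+C\beta^x\quad\text{for all }0\le x\le t .
\]
\end{lemma}
\begin{proof}
There are $x_0\ge0$ and $c_0\in(0,1)$ with $\Pr(h_s\ge a_s-x_0)\ge c_0$ for all $s\ge0$. For the first pair this is part of Lemma~\ref{lem:front}. For the second it follows from Lemma~\ref{lem:size} and the Paley--Zygmund inequality.

{\bf Step 1:} Let $Z_n$ count the ever-infected nodes at level $n$. Then $\Pr(Z_n=0)\le\rho$. Choose $s_0\in(\rho,1)$ with $b=f'(s_0)<1$. The map $f$ sends $[0,s_0]$ into itself and is $b$-Lipschitz there. Writing $f_n$ for its $n$th iterate, we get
\[
\Pr(0<Z_n\le\delta n)\le s_0^{-\delta n}\big(f_n(s_0)-f_n(0)\big)\le s_0^{-\delta n}b^n .
\]
Fix $\delta>0$ so small that this decays exponentially in $n$.

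{\bf Step 2:} Fix $z\in(r,1)$. By (\ref{eq:laplace}), the probability that some node at level $n$ has $Dn<t_v<\infty$ is at most $(z^Dgq/(z-r))^n$. Fix $D\ge1$ so large that this also decays exponentially.

{\bf Step 3:} We may assume $x\ge x_0+D$. Take $n=\lfloor(x-x_0)/D\rfloor$. Outside the three events above, more than $\delta n$ nodes $v$ at level $n$ have $t_v\le x-x_0\le t$. Each of them satisfies $a_{t-t_v}-x_0\ge a_t-x$. Given the infection times at level $n$, their branches are independent. So $h_t<a_t-x$ has conditional probability at most $(1-c_0)^{\delta n}$. Adding the four bounds proves the lemma.
\end{proof}

\section{Performance Analysis}
An estimator can be drawn away from the source in two ways. First, the epidemic may travel along a single path while all side branches die out. Each hop of such a path costs a factor $\gamma$. Second, one subtree may run ahead of the others. A lead of two levels moves the Jordan infection center by one hop and costs a factor $\kappa$. The next theorem shows that these two effects account for the whole error tail, and that the second does not affect the closeness center.

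\begin{thm}\label{thm:main}
Let $\lambda>1$, and let $\Psi$ be as in (\ref{eq:Psi}). There are constants $c,C>0$ such that for every integer $d\ge1$,
\begin{align}
\sup_{t\ge0}\Pt\big(\dist(v^J,v^*)\ge d\big)&\le C\,\Psi(d),\label{eq:JU}\\
\liminf_{t\to\infty}\Pt\big(\dist(v^J,v^*)\ge d\big)&\ge c\,\Psi(d),\label{eq:JL}\\
\sup_{t\ge0}\Pt\big(\dist(v^C,v^*)\ge d\big)&\le C\gamma^d,\label{eq:CU}\\
\liminf_{t\to\infty}\Pt\big(\dist(v^C,v^*)\ge d\big)&\ge c\,\gamma^d.\label{eq:CL}
\end{align}
\end{thm}

The proof uses Lemmas~\ref{lem:isolated}--\ref{lem:fast}, which are stated and proved after it.

\begin{proof}
The epidemic survives with positive probability, and then some node is infected at every time. So $\inf_t\Pr(\I_t\ne\emptyset)>0$, and it suffices to bound the unconditional probability that $\I_t\neq\emptyset$ and the error is at least $d$. Summing the series in each of the three cases of (\ref{eq:Psi}) shows that, for $\kappa>0$,
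\begin{equation}\label{eq:conv}
\sum_{j=1}^d\gamma^j(1+d-j)\kappa^{d-j}\asymp\Psi(d).
\end{equation}

Fix $t$ and one of the pairs (\ref{eq:pairs}). For a path $v^*=v_0,v_1,\dots$ leading away from the source, put $s_k=t-t_{v_k}$. For $j\ge1$, call $v_j$ \emph{isolated} if $t_{v_j}\le t$ and
\begin{equation}\label{eq:isolated}
h^w_{t-t_w}<a_{s_k}-(j-k)+1
\end{equation}
for every $1\le k<j$ and every child $w\ne v_{k+1}$ of $v_k$. This property does not involve the variables carried by $T_{v_j}$. By Lemma~\ref{lem:isolated}, the expected number of isolated nodes at level $j$ is at most $C\gamma^j$.

{\bf Step 1:} We prove (\ref{eq:JU}), using the pair $(M_t,m_t)$. Suppose $|v^J|\ge d$. Let $v_0,\dots,v_d$ begin the path to $v^J$, and put $A=A(v_d)$. Lemma~\ref{lem:centers} gives $A\ge B(v_d)$. In particular $T_{v_d}$ meets $\I_t$, so $s_d\ge0$. For $k<d$, a child $w\ne v_{k+1}$ of $v_k$ is at distance $d-k$ from $v_{d-1}$. Hence
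\begin{equation}\label{eq:side}
M^w_{t-t_w}\le A-(d-k).
\end{equation}

Let $j$ be the smallest index in $\{1,\dots,d-1\}$ with
\[
A\ge m_{s_j}+d-j,
\]
and let $j=d$ if there is none. We claim that $v_j$ is isolated. For $j=1$ there is nothing to check. For $j\ge2$, minimality gives $A<m_{s_{j-1}}+d-j+1$. Also $m_{s_{j-1}}\le m_{s_k}$ for $k<j$. Inserting these two bounds in (\ref{eq:side}) gives (\ref{eq:isolated}).

If $j<d$, the branch at $v_j$ also satisfies
\[
M^{v_j}_{s_j}\ge A+d-j\ge m_{s_j}+2(d-j).
\]
For a fixed node at level $j$, given the variables outside its subtree, the inequality between the outer terms has probability at most $\pi(2(d-j))$. A union bound over $j$ and the nodes at level $j$ gives
\[
\Pr(\I_t\ne\emptyset,\,|v^J|\ge d)\le C\gamma^d+C\sum_{j=1}^{d-1}\gamma^j\pi\big(2(d-j)\big).
\]
If $gq\ge1$, this is at most $C\gamma^d$ by Lemma~\ref{lem:front}(a). If $gq<1$, it is at most $C\Psi(d)$ by Lemma~\ref{lem:front}(b) and (\ref{eq:conv}).

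{\bf Step 2:} We prove (\ref{eq:CU}), using the pair $(\log_\lambda N_t,t)$. By Lemma~\ref{lem:size} and Markov's inequality for a sufficiently high moment,
\begin{equation}\label{eq:Ntail}
\sup_s\Pr(N_s\ge\lambda^{s+i})\le C\Big(\frac{\gamma}{2\Delta}\Big)^i,\qquad i\ge0 .
\end{equation}
Suppose $|v^C|\ge d$. Let $v_0,\dots,v_d$ begin the path to $v^C$, and put $n=N^{v_d}_{s_d}$. Lemma~\ref{lem:centers} gives $n\ge|\I_t\setminus T_{v_d}|$, so $n\geq 1$ and $s_d\ge0$. Let $i\ge0$ be the smallest integer with $n<\lambda^{s_d+i+1}$. If $i\ge1$, then $n\ge\lambda^{s_d+i}$.

For $k<d$ we have $s_d\le s_k-(d-k)$. So every child $w\ne v_{k+1}$ of $v_k$ satisfies
\[
\log_\lambda N^w_{t-t_w}\le\log_\lambda n<s_k-(d-i-k)+1 .
\]
Thus $v_{d-i}$ is isolated if $i<d$. A node at level $d-i$ has $\Delta^i$ descendants at level $d$. The branch at each of them is independent of its infection time and of the isolation event. The case $i\ge d$ requires $n\ge\lambda^{s_d+d}$ at one of $\Delta^d$ nodes. By (\ref{eq:Ntail}),
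\[
\Pr(\I_t\ne\emptyset,\,|v^C|\ge d)\le C\sum_{i=0}^{d}\gamma^{d-i}\Delta^i\Big(\frac{\gamma}{2\Delta}\Big)^i\le C\gamma^d .
\]

{\bf Step 3:} Let $\Sigma_d(t)$ be the event that $\emptyset\ne\I_t\subseteq T_v$ for some $v$ at level $d$. Such a $v$ is unique. Lemma~\ref{lem:stem} with $F_s=\{N_s\ge1\}$ therefore gives
\begin{equation}\label{eq:Sigma}
\liminf_{t\to\infty}\Pr(\Sigma_d(t))\ge c\gamma^d .
\end{equation}
On $\Sigma_d(t)$, both centers lie in $T_v$ by Lemma~\ref{lem:centers}. This proves (\ref{eq:CL}), and it proves (\ref{eq:JL}) when $gq\ge1$.

{\bf Step 4:} It remains to prove (\ref{eq:JL}) when $gq<1$. Take the constant $H$ and the events $E_s(i)$ from Lemma~\ref{lem:fast}. For a branch and $s\geq1$, let $F_s(i)$ be the event that
\begin{itemize}
\item the first two children $w_1,w_2$ of the root have delay $1$, and its other children are never infected;
\item $E_{s-1}(i)$ holds in the branch at $w_1$;
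\item $0\le M^{w_2}_{s-1}\le m_{s-1}+H-2$.
\end{itemize}
These three conditions are independent. The first has probability at least $\Pr(\xi\ge2)\,pq^2(1-q)^\Delta>0$. By Lemma~\ref{lem:fast},
\[
\liminf_{s\to\infty}\Pr(F_s(i))\ge c(1+i)\kappa^i .
\]

Let $|v|=j\in\{1,\dots,d\}$ and $i=d-j$. Suppose that $\I_t\subseteq T_v$ and that $F_s(i)$ holds in the branch at $v$, where $s=t-t_v$. Let $u\in T_{w_1}$ be the node provided by $E_{s-1}(i)$. Then $|u|=d+1$ and $A(u)\ge m_{s-1}+i+H$.

Every reported node outside $T_u$ is within distance $m_{s-1}+i+H$ of $u$. For nodes of $T_{w_1}$ this is part of $E_{s-1}(i)$. For $v$ and the nodes of $T_{w_2}$ it follows from $\dist(u,v)=i+1$ and $\dist(u,w_2)=i+2$. Hence $B(u)<A(u)$, and $v^J\in T_u$ by Lemma~\ref{lem:centers}.

Both $T_{w_1}$ and $T_{w_2}$ meet $\I_t$, so $v$ is the deepest node whose subtree contains $\I_t$. The events just described are therefore disjoint for distinct $v$, including nodes at different levels. Summing the bound of Lemma~\ref{lem:stem} over $j$ gives
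\[
\liminf_{t\to\infty}\Pr(\I_t\ne\emptyset,|v^J|\ge d)\ge c\sum_{j=1}^d\gamma^j(1+d-j)\kappa^{d-j}.
\]
By (\ref{eq:conv}), this proves (\ref{eq:JL}).
\end{proof}

\begin{lemma}\label{lem:isolated}
Let $\lambda>1$. For either pair in (\ref{eq:pairs}) and all $t\geq0$ and $j\geq1$, the expected number of isolated nodes at level $j$ is at most $C\gamma^j$.
\end{lemma}
\begin{proof}
Consider a branch observed at time $s$. Let $J(s,\ell)$ be the expected number of its nodes at level $\ell$ that have infection time at most $s$ and satisfy (\ref{eq:isolated}), with $t=s$ and $j=\ell$, for all $0\le k<\ell$. Put $J_\ell=\sup_sJ(s,\ell)$, so that $J_0=1$. Conditioning on the delays of the children of the source shows that the expectation in the lemma is at most $\Delta J_{j-1}$.

Let $\ell\ge1$. Since $J(s,\ell)=0$ for $s<\ell$, assume $s\ge\ell$. Call a child $w$ of the root \emph{weak} if $h^w_{s-\tau_w}<a_s-\ell+1$. A node is counted in $J(s,\ell)$ exactly when two conditions hold for its ancestor $v_1$ at level $1$. All siblings of $v_1$ must be weak, and the node must be counted in $J(s-\tau_{v_1},\ell-1)$ for the branch at $v_1$.

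Condition on the delays of the children of the root, and let $Z$ be the number of finite ones. If $\tau_w\le\ell/2$, then
\[
a_s-\ell+1\le a_{s-\tau_w}-(\ell/2-1)
\]
and $0\le\ell/2-1\le s-\tau_w$. By Lemma~\ref{lem:lag}, such a child is weak with probability at most
\[
\rho_\ell=\min(1,\ \rho+C\beta^{\ell/2}).
\]
The branches at the children are independent. So if all finite delays are at most $\ell/2$, the conditional expected count is at most $Z\rho_\ell^{Z-1}J_{\ell-1}$. The remaining case has probability at most $\Delta(1-q)^{\lfloor\ell/2\rfloor}$, and there the conditional expected count is at most $\Delta J_{\ell-1}$. Hence
\[
J_\ell\le\big(f'(\rho_\ell)+\Delta^2(1-q)^{\lfloor\ell/2\rfloor}\big)J_{\ell-1}.
\]
Since $f$ is a polynomial, the factor on the right is at most $\gamma(1+C\beta_1^\ell)$ for some $\beta_1<1$. The product $\prod_\ell(1+C\beta_1^\ell)$ converges, so $J_\ell\le C\gamma^\ell$.
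\end{proof}

\begin{lemma}\label{lem:stem}
Let $\lambda>1$. For every $j\ge1$ and every sequence $(F_s)$ of events for a branch,
\begin{multline*}
\liminf_{t\to\infty}\sum_{|v|=j}\Pr\big(t_v< t,\ \I_t\subseteq T_v,\ F^v_{t-t_v}\big)\\
\ge c\gamma^j\liminf_{s\to\infty}\Pr(F_s),
\end{multline*}
where $c$ does not depend on $j$ or on the events.
\end{lemma}
\begin{proof}
Let $S_v$ be the event that $t_v<\infty$ and only finitely many nodes outside $T_v$ are ever infected. Suppose a node infects $Z$ children. The expected number of them whose infected siblings all start finite epidemics is $\E[Z\rho^{Z-1}]$. This equals $\gamma$ for nodes other than the source, and it is a positive constant $\gamma_*$ for the source. By independence along the path,
\[
\sum_{|v|=j}\Pr(S_v)=\gamma_*\gamma^{j-1}.
\]
Condition on the variables carried outside $T_v$. They determine $S_v$ and $t_v$. On $S_v$ they also determine a finite time after which no node outside $T_v$ is infected. The branch at $v$ is independent of them. So on $S_v$, the conditional probability of the event in the lemma has lower limit at least $\liminf_s\Pr(F_s)$. Fatou's lemma completes the proof.
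\end{proof}

\begin{lemma}\label{lem:fast}
Let $gq<1<\lambda$. For a constant $H$ and a branch at time $s$, let $E_s(i)$ be the event that some node $u$ at level $i$ satisfies $M^u_{s-t_u}\ge m_s+i+H$, and that all reported nodes of the branch outside $T_u$ are within distance $m_s+i+H$ of $u$. There is $H\ge2$ such that
\[
\liminf_{s\to\infty}\Pr(E_s(i))\ge c(1+i)\kappa^i\quad\text{for all }i\ge0,
\]
and $\inf_s\Pr(0\le M_s\le m_s+H-2)>0$.
\end{lemma}
\begin{proof}
The last probability is at least $\Pr(M_s\ge m_s)-\pi(H-2)$. So the second claim holds for all large $H$ by Lemma~\ref{lem:front}.

{\bf Step 1:} Put $x=2i+H$, and suppose that $M_s\ge m_s+x$ but $E_s(i)$ fails. Let $u_0,\dots,u_i$ begin the path to a deepest reported node. Then $u=u_i$ meets the first requirement of $E_s(i)$, so it violates the second. Its ancestors are within distance $i$ of it. So the violating node lies in $T_w$ for a sibling $w$ of some $u_k$ with $1\le k\le i$. Since $\dist(w,u)=i-k+2$ and $m_s\ge m_{s-t_w}$,
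\[
M^w_{s-t_w}\ge m_{s-t_w}+H+k-2 .
\]
Also $M^{u_k}_{s-t_{u_k}}\ge m_s+x-k$. Given the infection times at level $k$, the branches at that level are independent. Therefore
\begin{multline}\label{eq:bad}
\Pr\big(M_s\ge m_s+x,\ E_s(i)^c\big)\\
\le\Delta\sum_{k=1}^i\pi(H+k-2)\,W_k(s),
\end{multline}
where $W_k(s)=\sum_{|v|=k}\Pr(M^v_{s-t_v}\ge m_s+x-k)$.

{\bf Step 2:} By Lemma~\ref{lem:front}(b),
\[
W_k(s)\le C\,\E\sum_{|v|=k,\ t_v\le s}\phi(x-k+m_s-m_{s-t_v}).
\]
The function $\phi$ is bounded and continuous on $[0,\infty)$, and there are at most $\Delta^k$ terms. As $s\to\infty$, the argument of $\phi$ tends to $x-k+\nu t_v=x-V(v)/\theta$. Bounded convergence and (\ref{eq:boundary}) give
\begin{align*}
\limsup_sW_k(s)&\le Ce^{-\theta x}\,\E\sum_{|v|=k}\Big(1+x-\frac{V(v)}\theta\Big)e^{V(v)}\\
&=C\phi(x).
\end{align*}

{\bf Step 3:} Combining this with (\ref{eq:bad}) and the lower bound in Lemma~\ref{lem:front}(b),
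\[
\liminf_s\Pr(E_s(i))\ge\phi(x)\Big(c-C\sum_{k\ge1}\pi(H+k-2)\Big),
\]
where $c$ and $C$ do not depend on $i$ or $H$. Fix $H$ so large that the bracket is at least $c/2$. Since $\phi(x)\ge e^{-\theta H}(1+i)\kappa^i$, the lemma follows.
\end{proof}

\section{Fundamental Limits on Regular Trees}
In this section the network is the $(g+1)$-regular tree with $g\ge2$. A \emph{rule of size $K$} maps each nonempty snapshot $O$ to a possibly random set $\K(O)$ of at most $K$ nodes. It may depend on $p,q,\sigma$ and $t$. An estimator is a rule of size $1$. A rule is \emph{label-invariant} if $\K(\omega O)$ has the same law as $\omega\K(O)$ for every automorphism $\omega$ of the tree. Both centers are label-invariant when ties are broken uniformly at random.

\begin{thm}\label{thm:lower}
Consider any label-invariant rule of size $K$.

(a) If $\lambda>1$, then
\[
\liminf_{t\to\infty}\Pt\big(v^*\notin\K(\I_t)\big)\ge cK^{-\ln(1/\gamma)/\ln g}.
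\]
In particular, for every label-invariant estimator $\hat v$ and all $d\geq1$,
\[
\liminf_{t\to\infty}\Pt\big(\dist(\hat v,v^*)\ge d\big)\ge c\gamma^d .
\]

(b) If $\lambda\le1$, then $\limsup_{t\to\infty}\Pt(v^*\notin\K(\I_t))=1$.
\end{thm}
\begin{proof}
{\bf Step 1:} Let $|v|=n\ge1$ and $\emptyset\ne O\subseteq T_v$. There are $g^{n-1}$ nodes outside $T_v$ at distance $n$ from $v$, and $v^*$ is one of them. The automorphisms that fix $T_v$ pointwise preserve $O$ and act transitively on these nodes. So they all belong to $\K(O)$ with the same probability, which is at most $K/g^{n-1}$. With $\Sigma_n(t)$ as in the proof of Theorem~\ref{thm:main},
\begin{equation}\label{eq:sym}
\Pt\big(v^*\notin\K(\I_t)\big)\ge\big(1-K/g^{n-1}\big)\Pt(\Sigma_n(t)).
\end{equation}

{\bf Step 2:} Let $\lambda>1$. Take the smallest $n$ with $g^{n-1}\ge2K$. Then (\ref{eq:Sigma}) and (\ref{eq:sym}) give the first bound in (a). For the second, apply the first to the ball of radius $d-1$ around $\hat v$, which has at most $3g^{d-1}$ nodes.

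{\bf Step 3:} Let $\lambda\le1$. By (\ref{eq:sym}), it suffices to show that $\limsup_t\Pt(\Sigma_n(t))=1$ for each fixed $n$.

Put $e_t=\Pr(N_t>0)$, $b_t=\lambda^{-t}e_t$ and $S(T)=\sum_{t\le T}b_t$. The epidemic dies out almost surely, so $e_t\to0$. By Lemma~\ref{lem:size} and the Cauchy--Schwarz inequality, $b_t\ge c/(t+1)$, so $S(T)\to\infty$. Deleting one subtree of the source leaves a copy of a branch. Hence
\begin{equation}\label{eq:total}
\sum_{t\le T}\lambda^{-t}\Pr(\I_t\ne\emptyset)\ge S(T).
\end{equation}

Suppose that $\I_t\ne\emptyset$ and $\Sigma_n(t)$ fails. Then either some node $v$ with $|v|<n$ is infected at time $t$, or two distinct nodes $v,w$ at level $n$ both have reported nodes in their subtrees. There are finitely many choices of these nodes.

Fix $z\in(1-p,\lambda)$. For a given $v$, the first event has probability at most $z^t\,\E[z^{-t_v-L_v};\,t_v<\infty]$, and this expectation is finite. So it contributes a bounded amount to the sum in (\ref{eq:total}). For given $v$ and $w$, the second event contributes
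\[
\E\Big[\lambda^{-t_v}\sum_{t\le T}b_{t-t_v}e_{t-t_w};\ t_v,t_w<\infty\Big].
\]
The inner sum is at most $S(T)$, and it is $o(S(T))$ for fixed $t_v$ and $t_w$. Also $\E[\lambda^{-t_v};\,t_v<\infty]<\infty$ because $\lambda>r$. By dominated convergence this contribution is $o(S(T))$. Comparing with (\ref{eq:total}) gives $\liminf_t\Pt(\Sigma_n(t)^c)=0$.
\end{proof}

Label invariance takes the place of a uniform prior, which an infinite tree does not have. If instead the source is uniform on a finite $(g+1)$-regular graph of girth greater than $2(t+n)+1$, then (\ref{eq:sym}) holds for \emph{every} rule. To see this, fix a directed edge into a node $v$ and a snapshot lying at most $t$ hops beyond $v$. The $g^{n-1}$ nodes at distance $n$ behind $v$ produce this snapshot with equal probability, and the rule lists at most $K$ of them. Summing over edges and snapshots gives (\ref{eq:sym}).

For an estimator $\hat v$, let $d_\epsilon(\hat v)$ be the smallest $d$ such that $\Pt(\dist(\hat v,v^*)>d)\le\epsilon$ for all $t$.

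\begin{cor}\label{cor:radius}
Let $\lambda>1$. As $\epsilon\to0$,
\begin{align*}
d_\epsilon(v^C)&=\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}+O(1),\\
d_\epsilon(v^J)&=\frac{\ln(1/\epsilon)+\alpha\ln\ln(1/\epsilon)}{\ln\big(1/\max(\gamma,\kappa)\big)}+O(1),
\end{align*}
where $\alpha=0$, $2$ or $1$ according as $\kappa<\gamma$, $\kappa=\gamma$ or $\kappa>\gamma$. Every label-invariant estimator satisfies $d_\epsilon(\hat v)\ge d_\epsilon(v^C)-C$. The smallest size of a label-invariant rule that contains the source with $\Pt$-probability at least $1-\epsilon$ for all $t$ is of order
\[
\epsilon^{-\ln g/\ln(1/\gamma)} .
\]
\end{cor}
\begin{proof}
All claims except the upper bound on the size follow by inverting the bounds of Theorems~\ref{thm:main} and~\ref{thm:lower}(a). For that upper bound, take the ball of radius $d_\epsilon(v^C)$ around $v^C$. It has at most $3g^{d_\epsilon(v^C)}$ nodes.
\end{proof}

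\section{Comparison of the Two Estimators}
We stay on the regular tree with $\lambda>1$ and describe where each case of (\ref{eq:Psi}) occurs.

\subsection{Fast Infection}
If $gq\ge1$, then $\kappa=0$. So the Jordan infection center is order-optimal on the whole range covered by \cite{ZY}.

It remains so on part of the range $gq<1$. Fix $p<1$ and let $q\uparrow1/g$. For each fixed $x$, the quantity $x\Lambda'(x)-\Lambda(x)$ tends to its value at $gq=1$, which is negative. Hence $\theta\to\infty$ and $\kappa\to0$. Meanwhile $\gamma\ge f'(0)\ge gpq(1-q)^{g-1}$ stays bounded away from $0$.

\subsection{Slow Infection and Rare Recovery}
Fix $q<1/g$ and let $p\downarrow0$. Then $f(s)\to s^g$ coefficientwise, so $\rho\to0$ and $\gamma\to0$. On the other hand, $\theta$ has a finite positive limit, because $gq<1<\lambda$ still holds at $p=0$. Hence $\kappa>\gamma$ for small $p$, and the ratio
\[
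\lim_{\epsilon\to0}\frac{d_\epsilon(v^J)}{d_\epsilon(v^C)}=\frac{\ln(1/\gamma)}{2\theta}
\]
tends to infinity as $p\downarrow0$. The constants $\gamma$ and $\kappa$ are continuous on the connected region $gq<1<\lambda$, so the case $\kappa=\gamma$ also occurs.

For an example, take $g=2$. Then $f$ is quadratic and $\gamma=2-2q/(1-r)$. With $q=0.2$ and $p=0.1$, we get $\gamma\approx0.57$ and $\kappa\approx0.15$, so both centers are order-optimal. With $q=0.2$ and $p=0.001$, we get $\gamma\approx0.008$ and $\kappa\approx0.087$. For small $\epsilon$, the Jordan infection center then needs about twice the optimal radius.

In the simulations of \cite{ZY}, the Jordan infection center hits the source exactly more often than the closeness center. This is consistent with our results, which concern large errors and leave the constant factors undetermined.

\section{Conclusion}
We determined, up to constant factors, the error tails of the Jordan infection center and of the closeness center for every supercritical SIR epidemic on a regular or bounded-degree Galton--Watson tree. On regular trees, extinction along a path forces a tail of order at least $\gamma^d$ on every label-invariant estimator, and the closeness center attains this order. The Jordan infection center is also exposed to fluctuations of the infection front, and it attains the optimal order exactly when $\kappa<\gamma$. Our lower bound for general estimators uses the symmetry of the regular tree. Whether $\gamma^d$ remains optimal on irregular trees is left open.

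\appendices
\section{Notation Table}
\noindent
\begin{tabularx}{\columnwidth}{c|X}
\hline
$q,\ p,\ \sigma$ & infection, recovery and reporting probabilities\\ \hline
$g,\ \Delta$ & mean of, and upper bound on, the number of children\\ \hline
$r,\ \lambda$ & $(1-p)(1-q)$, and the growth rate $gq+r$\\ \hline
$f,\ \rho,\ \gamma$ & offspring generating function, extinction probability, and $f'(\rho)$\\ \hline
$\theta,\ \nu,\ \kappa$ & tail exponent and speed of the front, and $e^{-2\theta}$ (with $\kappa=0$ if $gq\ge1$)\\ \hline
$v^*,\ v^J,\ v^C$ & source, Jordan infection center, closeness center\\ \hline
$T_v,\ \tau_v,\ t_v$ & subtree, delay and infection time of $v$\\ \hline
$\I_t,\ \Pt$ & reported nodes, and probability given $\I_t\ne\emptyset$\\ \hline
$N_t,\ M_t$ & number and largest level of the reported nodes of a branch\\ \hline
$m_t,\ \pi$ & centering and upper tail of $M_t$\\ \hline
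\end{tabularx}

\end{document}
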